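# Locally Computable Linear-Size Sparsifiers for Cayley Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cayley graph on a group $G$ has two known kinds of spectral sparsifier. The sparsifier of Batson, Spielman, and Srivastava has $O(|G|/\varepsilon^2)$ edges, but it comes from a global computation on all $|G|$ vertices. The sparsifiers of Hsieh, Lee, Mohanty, Putterman, and Zhang and of Basu, Kothari, Liu, and Meka are Cayley graphs, so they can be stored and navigated at cost $\mathrm{polylog}|G|$. Their degree, however, must grow with $|G|$ in the worst case.

We show that linear size and polylogarithmic access can be achieved together. Fix $\varepsilon>0$. Every connected undirected Cayley graph with polynomially bounded integer weights, on any finite group $G$, has a $(1\pm\varepsilon)$ spectral sparsifier with $O(|G|/\varepsilon^2)$ edges and a description of $\mathrm{polylog}|G|$ bits. From this description, the weighted neighbors of any vertex can be listed in worst-case time $\mathrm{polylog}|G|$, given an oracle for group multiplication.

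The exponent of the polylogarithm depends on $\varepsilon$, and the description is found in randomized time $\mathrm{poly}(|G|)$. The sparsifier is a re-weighted subgraph of constant average degree, and in general it is not a Cayley graph.

## 1 Introduction

Sparsification, introduced for cuts by Benczúr and Karger [BK96] and for Laplacians by Spielman and Teng [ST11], replaces a graph by a much smaller one with nearly the same behavior.

**Definition 1.1.** A re-weighted subgraph $\widetilde H$ of $H$ is a *$(1\pm\varepsilon)$ spectral sparsifier* if $(1-\varepsilon)L_H\preceq L_{\widetilde H}\preceq(1+\varepsilon)L_H$.

Batson, Spielman, and Srivastava [BSS12] proved that $O(n/\varepsilon^2)$ edges suffice for every $n$-vertex graph. For the complete graph, their theorem gives expanders with linearly many edges.

Many applications of expanders need more than sparsity. The graph is exponentially large, and one must compute the neighbors of a vertex from its name. Cayley graphs offer this access: in $\mathrm{Cay}(G,S,w)$, the vertex $g$ is joined to $gs$ with weight $w(s)$ for each $s\in S$.

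Khanna, Putterman, and Sudan [KPS24] asked for sparsifiers that keep the Cayley structure, and built them over $\mathbb F_2^k$. Hsieh et al. [HLM+26] and Basu et al. [BKLM26] built them over every finite group, with $O(\varepsilon^{-2}\log^5|G|)$ and $O(\varepsilon^{-2}\log^4|G|)$ generators respectively. For abelian groups, $O(\varepsilon^{-2}\log|G|)$ generators suffice [BKMT26].

This approach cannot reach linear size. As noted in [HLM+26], abelian groups need $\Omega(\log|G|)$ generators. In fact, *every* group has a Cayley graph that needs $\Omega(\sqrt{\log|G|})$ generators [BKLM26]. We therefore drop the symmetry and ask only for the access it provides. Throughout, group elements have unique encodings of length $\mathrm{polylog}|G|$, and multiplication is given by an oracle.

**Definition 1.2.** A *local description* of a weighted graph on $G$ is a string from which a fixed deterministic algorithm, given any $g\in G$, lists the neighbors of $g$ and the corresponding weights. Its *cost* is its length plus the worst-case running time.

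The running time is the essential requirement. One can always store a Cayley sparsifier and rerun [BSS12] on each query, but that takes time $\mathrm{poly}(|G|)$. Our question is:

> *Do Cayley graphs have linear-size sparsifiers with local descriptions of polylogarithmic cost?*

### 1.1 Our Results

We show that they do, over every finite group.

**Theorem 1.3.** *There is an absolute constant $C$, and for every $\varepsilon\in(0,1)$ a constant $c(\varepsilon)$, such that the following holds. Let $G$ be a finite group, and let $H=\mathrm{Cay}(G,S,w)$ be connected and undirected, with positive integer weights at most $\mathrm{poly}(|G|)$. Then $H$ has a $(1\pm\varepsilon)$ spectral sparsifier with*

1. *at most $C|G|/\varepsilon^2$ edges, and*
2. *a local description of cost $O_\varepsilon\big((\log|G|)^{c(\varepsilon)}\big)$.*

*For fixed $\varepsilon$, a randomized algorithm finds the description in time $\mathrm{poly}(|G|)$.*

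For fixed $\varepsilon$ and large $|G|$, the edge bound is optimal up to the value of $C$. The complete graph is a Cayley graph on every group, and it requires $\Omega(|G|/\varepsilon^2)$ edges [ST18].

When multiplication has small circuits, so does the sparsifier. To our knowledge, this was not known even for the hypercube.

**Corollary 1.4.** *For every fixed $\varepsilon\in(0,1)$, the hypercube $\{0,1\}^k$ has a $(1\pm\varepsilon)$ spectral sparsifier of average degree $O(1/\varepsilon^2)$ whose weighted adjacency lists are computed by a (non-uniform) Boolean circuit of size $\mathrm{poly}(k)$.*

**Related work.** For the complete graph, local descriptions are provided by strongly explicit expanders. Our notion allows a short stored seed, as in the constructions of [BL06, MOP20].

The proof borrows several ideas.

- Sparsifying by repeated partial coloring is due to Reis and Rothvoss [RR20], and coloring by a random walk goes back to [Ban10, LM15].
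- Our potential is a smoothed form of the Lee–Sun variant [LS17] of the barrier in [BSS12]. Vaughn [Vau26] analyzes a related rule that skips random signs near a barrier.
- The heat kernel argument in Section 2 follows the localization theorem of Gurel-Gurevich, Nachmias, and Sachdeva [GNS26], which sharpened [SRS18].
- Splitting rare failures into small clusters is Beck's method [Bec91], familiar from local computation algorithms [RTVX11].
- Sparsifying with bounded independence appears in [DMVZ20].

### 1.2 Technical Overview

Let $n=|G|$. We give each edge its own random coins, and compute its final weight from $\mathrm{polylog}(n)$ coins. Bounded independence then compresses all the coins into a short seed.

Independent sampling is local, but it keeps $\Theta(n\log n)$ edges. Barrier methods remove the logarithm, but each of their decisions depends on the whole graph.

**A process with few rounds.** The edge weights perform independent random walks, and an edge pauses when a low-degree polynomial test says it is near a spectral barrier. Tests are needed only once the average degree is $\mathrm{poly}(\log\log n)$. From then on, $\mathrm{poly}(\log\log\log n)$ rounds remain. Localization of electrical flows makes each test depend on so few edges that all these rounds can be simulated in polylogarithmic time.

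**Locating the failures.** These tests fail in a few places, and one failure ruins a spectral sparsifier. We compare the process with an ideal one that also runs an expensive test. With overwhelming probability, the ideal process succeeds everywhere and the two differ only on small clusters. Talagrand's inequality then shows that any large error is witnessed by a vector supported on $\mathrm{polylog}(n)$ edges.

**Finding and repairing them.** Detecting these witnesses calls for a spectral filter of degree $\Theta(\log\log n)$, which is too costly to evaluate by expanding matrix products. We choose a rational filter. By partial fractions, its value is a combination of *effective resistances* with polylogarithmic coefficients, and random walks can estimate those. Finally, we restore the original weights around each failure, interpolating over $1/\varepsilon$ layers so that the repair causes no new failure.

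## 2 Electrical Flows in Cayley Graphs

**Conventions.** Fix $\varepsilon\le 1/10$ with $1/\varepsilon$ an integer. We obtain error $O(\varepsilon)$ and rescale at the end. Put
$$n=|G|,\qquad \ell=\ln n,\qquad \lambda=\ln\ell .$$
We assume $n\ge n_0(\varepsilon)$. For smaller $n$, we store the sparsifier of [BSS12].

"Polylog" means $\ell^{O_\varepsilon(1)}$, and $\widetilde O(1)$ means $(\log\lambda)^{O_\varepsilon(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\ell^2)}$. We suppress the rounding of parameters to rationals.

Discard loops and list generators $s_1,\dots,s_d$, one from each inverse pair, with weights $w_i$ (halved for involutions). The edge set is $\mathcal E=G\times[d]$, where $(g,i)$ joins $g$ to $gs_i$. Define
$$(B\phi)(g,i)=\sqrt{w_i}\,\big(\phi(gs_i)-\phi(g)\big),\qquad L=B^\top B,\qquad \Pi=BL^\dagger B^\top .$$
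The matrix $\Pi$ is an orthogonal projection of rank $n-1$. Its columns $u_e$ satisfy $\sum_e u_eu_e^\top=\Pi$. Multiplying the edge weights by $x\in\mathbb R_{\ge0}^{\mathcal E}$ gives a $(1\pm\mathrm{err}(x))$ sparsifier, where
$$\mathrm{err}(x)=\|\Pi\,\mathrm{diag}(x-1)\,\Pi\|.$$

A matrix $A$ indexed by $\mathcal E$ is *invariant* if it commutes with left translations. In that case, put $|A|_{ij}=\sum_g|A_{(1,i),(g,j)}|$. The $(i,j)$ block of $A$ is a linear combination of permutation matrices, and its norm is at most $|A|_{ij}$.

**Lemma 2.1.**

*(a) $\sum_i|\Pi|_{ii}=O(\ell)$, and $|\Pi|_{ij}=O(\ell)$ for all $i,j$.*

*(b) For every $\tau\in(0,1/2]$, we can write $\Pi=\Pi'+\Pi''$ with*
$$\sum_{e,f}|\Pi'_{ef}|=O\big(nd\log(1/\tau)\big),\qquad \|\Pi''\|_F^2=O\big(n\tau\log^2(1/\tau)\big).$$

*Proof.* Let $p_t=e^{-tL}\delta_1$ and $k_{t,i}(g)=\sqrt{2w_i}\,(p_t(gs_i)-p_t(g))$. Define
$$A_i=\int_0^\infty\sum_g\frac{k_{t,i}(g)^2}{p_t(g)+p_t(gs_i)+\tau}\,dt,\qquad A=\sum_iA_i .$$
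The function $\Phi(a)=(a+\tau)\ln(1+a/\tau)$ is nonnegative for $a\ge0$, and $\Phi''(a)=1/(a+\tau)$. Therefore
$$-\frac{d}{dt}\sum_g\Phi(p_t(g))=\langle B\Phi'(p_t),Bp_t\rangle\ge\frac12\sum_{i,g}\frac{k_{t,i}(g)^2}{p_t(g)+p_t(gs_i)+\tau}.$$
Integrating gives $A\le2\Phi(1)\le4\ln(1+1/\tau)$.

Let $U:L^2([0,\infty)\times G)\to\mathbb R^{\mathcal E}$ have kernel $U_{(g,i),(t,h)}=k_{t,i}(h^{-1}g)$. Then
$$UU^\top=2\int_0^\infty Be^{-2tL}B^\top dt=\Pi,\qquad |\Pi|_{ij}\le\int_0^\infty\|k_{t,i}\|_1\|k_{t,j}\|_1\,dt .$$

For (a), take $\tau=1/n$. The denominators in $A_i$ sum to $3$, so Cauchy–Schwarz gives $\int\|k_{t,i}\|_1^2\,dt\le3A_i$. Hence $|\Pi|_{ij}\le3\sqrt{A_iA_j}$.

For (b), split $k=k'+k''$, where $k'$ keeps the entries with $p_t(g)+p_t(gs_i)\ge\tau$. Split $U=U'+U''$ accordingly. Then
$$\int\|k'_{t,i}\|_1^2\,dt\le4A_i,\qquad \int\|k''_{t,i}\|_2^2\,dt\le2\tau A_i .$$
Set $\Pi'=U'U'^\top$. We have $|\Pi'|_{ij}\le4\sqrt{A_iA_j}$, which gives $\sum_{e,f}|\Pi'_{ef}|\le4ndA$ and $\|U'\|^2\le4A$. Finally, $\Pi''=U''U^\top+U'U''^\top$, where $\|U\|=1$ and $\|U''\|_F^2\le2\tau An$. ∎

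Our first step is the importance sampling of [HLM+26, BKLM26], modified to also equalize leverage scores.

**Lemma 2.2.** *At the cost of a factor $1\pm\varepsilon$, we may assume that $d=\Theta(\ell^2/\varepsilon^2)$, that $\Pi_{ee}\le4/d$ for all $e$, and that the weights are rationals with $O(\ell)$ bits. Generators may be repeated.*

*Proof.* Let $L_i$ be the Laplacian of the $i$th generator. Its importance $\|L^{\dagger/2}L_iL^{\dagger/2}\|$ equals the norm of the $(i,i)$ block of $\Pi$, so it is at most $|\Pi|_{ii}$. The leverage scores $\Pi_{(1,i),(1,i)}$ sum to at most $1$.

Let $\pi$ be the average of the two distributions proportional to $|\Pi|_{ii}$ and to $\Pi_{(1,i),(1,i)}$. Draw $d'=\Theta(\ell^2/\varepsilon^2)$ samples from $\pi$, giving a sample $i$ the weight $w_i/(d'\pi_i)$. By Lemma 2.1(a), each sample has norm $O(\ell/d')$ relative to $L$. The matrix Chernoff bound [Tro15] gives a $(1\pm\varepsilon/3)$ sparsifier with high probability.

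The new weights lie between $n^{-O(1)}$ and $n^{O(1)}$, and we round them within a factor $1\pm\varepsilon/3$. Each new leverage score is at most $\frac2{d'}\cdot\frac{1+\varepsilon}{1-\varepsilon}\le\frac4{d'}$. ∎

From now on, all notation refers to this reduced graph.

**Lemma 2.3.** *For every $\beta\in(0,1)$, there is a symmetric invariant matrix within $\beta$ of $\Pi$ in operator norm that has $(\ell/\beta)^{O(1)}$ nonzero entries per row.*

*Proof.* Each block of $\Pi$ is $O(\ell)$ times a convex combination of signed right translations. Replace that combination by the mean of $O(\ell^3d^2/\beta^2)$ independent samples from it. By the matrix Bernstein inequality [Tro15], with high probability every block has error at most $\beta/(2d)$. Symmetrize, and round the entries. ∎

We fix two such approximations.

- $\widehat\Pi$ has accuracy $\ell^{-10}$ and is stored in the description. Let $\mathcal N$ be the graph on $\mathcal E$ formed by its nonzero entries. Let $\Delta$ be one more than the maximum degree of $\mathcal N$, so $\Delta$ is polylog.
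- $\check\Pi$ has accuracy $e^{-\lambda^2}$ and is used only in the analysis. Let $\mathcal N'$ be the union of $\mathcal N$ and the graph of nonzero entries of $\check\Pi$. Its degree is $e^{O(\lambda^2)}$.

## 3 A Random Walk with Pauses

Let $v_e$ be vectors in a space of dimension at most $n$, with $\sum_ev_ev_e^\top\preceq I$. Given $\theta\in[\lambda^{-2},1/10]$, set
$$\kappa=\frac1{\lceil100\ln\lambda\rceil},\qquad \gamma=\frac1{\lceil4/(\theta\kappa^2)\rceil},\qquad \xi=\frac\gamma\theta\le\frac{\kappa^2}4,\qquad T=\frac8{\gamma^2}.$$

A *phase* starts from $y=0$ and runs for $T$ rounds. In each round, some indices are *paused*, by a rule that depends only on the past. An index $e$ is *active* if it is not paused and $|y_e|<1$. Each active $y_e$ independently changes by $0$, $+\gamma$ or $-\gamma$, with probabilities $\frac12,\frac14,\frac14$.

Let $M_t=\theta^{-1}\sum_ey_ev_ev_e^\top$ after round $t$. Since $|y_e|\le1$, we always have $\|M_t\|\le1/\theta$.

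**Lemma 3.1.** *Let $\pi_e$ be the expected fraction of rounds in which $e$ is paused. At the end of the phase, $\Pr[y_e\ne-1]\le\frac34+\pi_e$.*

*Proof.* Each active round adds $\gamma^2/2$ to $y_e^2$ in expectation. So $e$ is active in at most $2/\gamma^2=T/4$ rounds on average. If $|y_e|<1$ at the end, then $e$ was active or paused in every round. Thus $\Pr[|y_e|<1]\le\frac14+\pi_e$. Since $\mathbb Ey_e=0$, we also have $\Pr[y_e=-1]\ge\frac12-\Pr[|y_e|<1]$. ∎

### 3.1 A Polynomial Test That Pauses Few Edges

Put $b_t=1+32\gamma^2t\le257$ and $b_*=257+1/\theta$.

**Lemma 3.2.** *There is a polynomial $q$ of degree $(\theta^{-1}\log\lambda)^{O(1)}$, with $q\ge1$ on $[-b_*,b_*]$ and $\lambda^{30}\le q$ on $[1,b_*]$, that has the following property. Define*
$$\mathrm{score}_t(e)=v_e^\top\big(q(M_{t-1}-b_tI)+q(-M_{t-1}-b_tI)\big)v_e .$$
*If every active index has score at most $2\theta^2$ in every round, then $\mathbb E\sum_e\mathrm{score}_t(e)=O(n)$ for every $t$, with an absolute implied constant. Moreover, $q=O(\lambda^{30})$ on $[-b_*,b_*]$.*

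*Proof.* Define
$$\varphi(a)=a+\int_{-\infty}^a\frac{dz}{z^2+\kappa^2},\qquad F(a)=\int_{-\infty}^ae^{\varphi(z)}dz,\qquad \rho(a)=1+\frac4{a^2+\kappa^2}.$$
The function $F$ is positive, increasing and convex, and $F(-1)\le1$.

**The polynomial.** Let $r\in[\kappa,1]$. Integrating over $[-2r,-r]$ gives $F(-r)\ge re^{1/(3r)-2}$. Taking $r=\sqrt{a^2+\kappa^2}$, when this is at most $1$, shows that $\rho=O(1+F)$. Taking $r=\kappa$ shows that $F(0)\ge\lambda^{30}$.

The function $\rho$ is $O(\kappa^{-3})$-Lipschitz. By Jackson's theorem, there is a polynomial $q_1$ of degree $O(b_*\kappa^{-3})$ with $\rho\le q_1\le\rho+1$ on $[-b_*,b_*]$.

Let $q_2(a)$ be the probability that a majority of $m$ coins of bias $\frac12+\frac{a-1/2}{4b_*}$ land heads, for a suitable odd $m=O(b_*^2\log\lambda)$. On $[-b_*,b_*]$ we have $0\le q_2\le1$. We also have $q_2\le\lambda^{-30}$ for $a\le0$, and $q_2\ge\frac12$ for $a\ge1$.

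Set $q=q_1+2\lambda^{30}q_2$. It satisfies the stated pointwise bounds, and $\rho\le q=O(1+F)$ on $[-b_*,b_*]$. Since $\sum_ev_ev_e^\top\preceq I$, it remains to prove
$$\mathbb E\,\mathrm{tr}\,F(\pm M_t-b_tI)\le n. \tag{1}$$
We treat the plus sign; the other case is identical.

**A bound on divided differences.** For $a>a'$, we claim that
$$\frac{F'(a)-F'(a')}{a-a'}\le F'(a)\,\frac{\min\{1,\varphi(a)-\varphi(a')\}}{a-a'}\le F'(a)\rho(a'). \tag{2}$$
The first inequality is $1-e^{-z}\le\min\{1,z\}$. For the second, put $r=\sqrt{a'^2+\kappa^2}$. If $a-a'\ge r/2$, use $2/r\le\rho(a')$. Otherwise, $\varphi'\le1+4/r^2$ on $[a',a]$.

**One coordinate.** Condition on the past, and put $M=M_{t-1}-b_tI$. Call $M'$ *nearby* if $M'=M+\sum_fc_fv_fv_f^\top$ with all $|c_f|\le\xi$. Then $\|M'-M\|\le\xi$, and we have two estimates.

First, $\varphi$ is $(1+\kappa^{-2})$-Lipschitz, so Weyl's inequality gives $\mathrm{tr}F'(M')\le2\,\mathrm{tr}F'(M)$.

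Second, $\|(M'-\mathrm i\kappa)^{-1}(M-\mathrm i\kappa)\|\le1+\xi/\kappa\le2$. So each active $e$ satisfies
$$v_e^\top\rho(M')v_e\le4v_e^\top\rho(M)v_e\le8\theta^2 .$$

Fix an active $e$ and a nearby $M'$ with $c_e=0$. Let $h(c)=\mathrm{tr}F(M'+cv_ev_e^\top)$ for $|c|\le\xi$. Let $\nu_i$ be the eigenvalues of $M'+cv_ev_e^\top$, and let $z_i$ be the coordinates of $v_e$ in its eigenbasis. The second-derivative formula for trace functions, together with (2), gives
$$h''(c)=\sum_{i,j}\frac{F'(\nu_i)-F'(\nu_j)}{\nu_i-\nu_j}z_i^2z_j^2\le2\Big(\sum_iF'(\nu_i)z_i^2\Big)\Big(\sum_j\rho(\nu_j)z_j^2\Big)\le16\theta^2h'(c).$$
Here the quotient means $F''(\nu_i)$ when $\nu_i=\nu_j$. It follows that $h'(c)\le e^{16\theta^2\xi}h'(0)\le2h'(0)$, and hence
$$\frac{h(\xi)+h(-\xi)}2-h(0)\le16\gamma^2\,v_e^\top F'(M')v_e. \tag{3}$$

**One round.** Let $\Psi(p)$ be the expected value of $\mathrm{tr}F(M')$ when each active coordinate moves with probability $p$, in a uniformly random direction. Then $(1-p)\Psi'(p)$ is the expected sum of the left side of (3) over the active coordinates that did not move. Therefore
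$$(1-p)\Psi'(p)\le16\gamma^2\,\mathbb E\,\mathrm{tr}F'(M')\le32\gamma^2\,\mathrm{tr}F'(M).$$
Integrating up to $p=1/2$ and using convexity,
$$\mathbb E\,\mathrm{tr}F(M_t-b_tI)\le\mathrm{tr}F(M)+32\gamma^2\,\mathrm{tr}F'(M)\le\mathrm{tr}F(M_{t-1}-b_{t-1}I).$$
The initial value is at most $nF(-1)\le n$, which proves (1). ∎

### 3.2 Bounding Large Eigenvalues

Next we show that large eigenvalues move slowly when their eigenspace barely overlaps the active vectors.

We use the noncommutative Khintchine inequality [Buc01]. For independent signs $\sigma_e$, an integer $p\ge1$, and the Schatten norm $\|\cdot\|_{2p}$, it states that
$$\mathbb E\Big\|\sum_e\sigma_eA_e\Big\|_{2p}^{2p}\le(2p)^p\max\Big\{\mathrm{tr}\Big(\sum_eA_eA_e^\top\Big)^p,\ \mathrm{tr}\Big(\sum_eA_e^\top A_e\Big)^p\Big\}. \tag{4}$$

**Lemma 3.3.** *Let $b\ge0$, and let the integer $p\ge1$ and $\eta>0$ satisfy $14p\sqrt\eta\le\gamma^2$. Let $P_t$ project onto the eigenvectors of $M_{t-1}$ whose eigenvalues have absolute value at least $b$. Suppose that, for each $t$, every index active in round $t$ has $\|v_e\|\le\theta$ and $\|P_tv_e\|^2\le\eta$.*

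*Then, for every $t$, the expected number of eigenvalues of $M_t$ of absolute value above $b+26$ is at most $2Tn4^{-p}$.*

*Proof.* Condition on the past and on the set of coordinates that move in round $t$. Write $P=P_t$ and $\bar v_e=Pv_e$. Then $M_t=M_{t-1}+\xi D$, where $D=\sum_e\sigma_ev_ev_e^\top$ is a sum over the moving coordinates and $\|D\|\le1$.

For $z_1\in\mathrm{im}P$ and $z_2\in\ker P$, we have $2|z_2^\top\xi Dz_1|\le\|\xi Dz_1\|^2+\|z_2\|^2$. Hence
$$M_t\preceq P(M_{t-1}+\xi D+\xi^2D^2)P+(b+2)(I-P). \tag{5}$$
The terms of $\xi^2PD^2P$ with equal indices sum to at most $\xi^2\theta^2P=\gamma^2P$. The other random terms in (5) sum to
$$Y=\xi PDP+\xi^2Y_2,\qquad Y_2=\sum_{e\ne f}\sigma_e\sigma_f\langle v_e,v_f\rangle\,\bar v_e\bar v_f^\top .$$
By (4), $\mathbb E\|PDP\|_{2p}^{2p}\le n(2p\eta)^p$.

To bound $Y_2$, we decouple. For a uniformly random set $J$ of indices,
$$Y_2=4\,\mathbb E_J\sum_{e\in J}\sigma_e\bar v_ec_e^\top,\qquad c_e=\sum_{f\notin J}\sigma_f\langle v_f,v_e\rangle\bar v_f .$$
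Fix $J$. Each $c_e$ is the image of $v_e$ under the same contraction, so $\sum_e\|\bar v_e\|^2c_ec_e^\top\preceq\eta I$. Jensen's inequality, applied in an eigenbasis, gives
$$\mathrm{tr}\Big(\sum_e\|c_e\|^2\bar v_e\bar v_e^\top\Big)^p\le\sum_e\|c_e\|^{2p}\|\bar v_e\|^2 .$$
Also, (4) gives $\mathbb E\|c_e\|^{2p}\le(2p\eta)^p$. Applying (4) to the signs in $J$, we obtain
$$\mathbb E\Big\|\sum_{e\in J}\sigma_e\bar v_ec_e^\top\Big\|_{2p}^{2p}\le2n(4p^2\eta)^p .$$
By Minkowski's inequality, $\mathbb E\,\mathrm{tr}\,Y^{2p}\le n(14p\sqrt\eta)^{2p}\le n\gamma^{4p}$. So in expectation, $Y$ has at most $n4^{-p}$ eigenvalues above $2\gamma^2$.

Let $N_t$ count the eigenvalues of $M_t$ above $b+2+3\gamma^2t$. By (5) and Weyl's inequalities, $N_t-N_{t-1}$ is at most the number of eigenvalues of $Y$ above $2\gamma^2$. Thus $\mathbb EN_t\le Tn4^{-p}$. The same argument applies to $-M_t$, and $3\gamma^2T=24$. ∎

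## 4 Sparsifying Locally

Set $\tau=e^{-\sqrt\lambda}$ and $\psi(t)=\min\{|t|,\,t^2/\tau\}$.

Scores can be computed from the Gram matrix $\Gamma$ of the vectors $v_e$, because
$$v_e^\top(\theta M_t)^jv_e=\big(\Gamma(\mathrm{diag}(y)\Gamma)^j\big)_{ee}. \tag{6}$$
The algorithm evaluates (6) with a truncated Gram matrix.

---

**Algorithm 4.1 (Local process).** Start with $x=1$. Each phase runs on the vectors $v_e=\sqrt{x_e/2}\,u_e$ for $e\in\mathrm{supp}\,x$, and ends by setting $x_e\leftarrow x_e(1+y_e)$.

1. **Early phases.** Run $\lceil10\lambda\rceil$ phases with $\theta=\lambda^{-2}$. Pause $e$ if $x_e>d/(2\lambda^{30})$. Call the result $x^\circ$, and put $a_e=\lceil\sqrt{x_e^\circ}\,\rceil$.

2. **Truncation.** Call $e$ *eligible* if $\sum_f\psi(a_ea_f\widehat\Pi_{ef})\le\lambda^{31}$. Let $\mathcal G$ join eligible $e,f$, possibly equal, when $a_ea_f|\widehat\Pi_{ef}|\ge\tau$.

3. **Late phases.** For $j=\lceil120\ln\lambda\rceil,\dots,2,1$, run a phase with $\theta=\varepsilon/(2500j^2)$. Let $\Gamma^\flat_{ef}=\frac12\sqrt{x_ex_f}\,\widehat\Pi_{ef}$ on the edges of $\mathcal G$, and let it be zero elsewhere. Pause $e$ if it is ineligible, or if its score computed from $\Gamma^\flat$ exceeds $\frac32\theta^2$.

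---

These rules make sense even when $\sum_ev_ev_e^\top\not\preceq I$. We always have $x_e^\circ\le d$, and in the late phases $x_e\le\lambda^{O(1)}x_e^\circ\le\ell^3$.

Let $\omega_e$ denote all the coins used by edge $e$. Below, $x$ denotes the output unless a particular phase is under discussion.

### 4.1 Locality and Accuracy

**Lemma 4.2.** *Given access to $\omega$, each $x_e$ is computable in polylog time. Moreover, put $Q=\ell\Delta^2$. For every $\omega$, there are sets $I_e(\omega)\subseteq\mathcal E$ such that:*

1. *every $\omega'$ that agrees with $\omega$ on $I_e(\omega)$ gives the same value of $x_e$;*
2. *each set has size at most $Q$, and each edge lies in at most $Q$ of the sets.*

*Proof.* The value $x_e^\circ$ depends only on $\omega_e$. Eligibility depends on the coins within $\mathcal N$-distance one. The graph $\mathcal G$ has degree at most $\lambda^{31}/\tau$.

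The late phases have $\widetilde O(1)$ rounds in total, and their tests have degree $\widetilde O(1)$. So $x_e$ can be found by simulating them on a $\mathcal G$-ball around $e$ of a fixed radius $\widetilde O(1)$. This ball has size $e^{\sqrt\lambda\,\widetilde O(1)}\le\ell$.

Let $I_e$ consist of the edges within $\mathcal N$-distance two of the ball. Their coins determine both the ball and the simulation. Both counts follow, since distance in $\mathcal G$ is symmetric. ∎

**Lemma 4.3.** *We have $\mathbb E|\mathrm{supp}\,x^\circ|=O(\lambda^{30}n)$, and the expected number of ineligible edges is at most $n$.*

*Proof.* During the early phases, the weights are independent, identically distributed, and have mean $1$. By Markov's inequality, an edge is paused in a given phase with probability at most $2\lambda^{30}/d$. Lemma 3.1, whose proof does not involve the vectors, gives
$$p:=\Pr[x_e^\circ>0]\le(3/4)^{10\lambda}+8\lambda^{30}/d=O(\lambda^{30}/d).$$
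This proves the first claim.

We have $\mathbb Ea_e\le2\sqrt p$ and $\mathbb Ea_e^2\le4$. Apply Lemma 2.1(b) and the inequality $\psi(s+t)\le2|s|+4t^2/\tau$:
$$\mathbb E\sum_{e\ne f}\psi(a_ea_f\widehat\Pi_{ef})\le8p\sum_{e,f}|\Pi'_{ef}|+\frac{64}\tau\|\widehat\Pi-\Pi'\|_F^2=O(\lambda^{30.5}n).$$
The diagonal terms contribute $O(pnd)$, because $a_e^2|\widehat\Pi_{ee}|=O(1)$. Markov's inequality completes the proof. ∎

**Lemma 4.4.** *In a late phase with $\sum_ev_ev_e^\top\preceq I$, the computed score of each eligible edge is within $\theta^2/2$ of its true score.*

*Proof.* Only eligible edges move, so we may restrict $\Gamma$ to them. We have $\|\Gamma\|\le1$. By eligibility, each row of $\Gamma^\flat$ has $\ell_1$-norm $\lambda^{O(1)}$. Each row of $\Gamma-\Gamma^\flat$ has $\ell_2$-norm at most $\lambda^{O(1)}\sqrt\tau+\ell^{-7}$.

With $Y=\mathrm{diag}(y)$,
$$\Gamma(Y\Gamma)^j-\Gamma^\flat(Y\Gamma^\flat)^j=\sum_{i=0}^j(\Gamma^\flat Y)^i(\Gamma-\Gamma^\flat)(Y\Gamma)^{j-i}.$$
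For $j=\widetilde O(1)$, every entry of this matrix therefore has absolute value at most $e^{\widetilde O(1)}\sqrt\tau$.

The polynomials $z\mapsto q(\pm z/\theta-b_t)$ have degree $\widetilde O(1)$ and are $O(\lambda^{30})$ on $[-1,1]$. Their coefficients thus have absolute value at most $e^{\widetilde O(1)}$. The total error is at most $e^{\widetilde O(1)-\sqrt\lambda/2}\le\theta^2/2$. ∎

### 4.2 Comparison with an Ideal Process

The *ideal process* runs Algorithm 4.1 with the same coins and one extra rule. Put $r=\lceil10\lambda\rceil$. In every round, it evaluates $\|(M_{t-1}/300)^rv_e\|^2$ using (6), with $\check\Pi$ in place of $\Pi$. If the result exceeds $3$, it pauses $e$. We call this a *veto*. Let $x^*$ be the output.

**Lemma 4.5.** *The ideal process satisfies the following:*

1. *$\mathrm{err}(x^*)\le\varepsilon$ w.o.p.*
2. *The expected number of vetoes is at most $ne^{-\lambda^{10}}$.*
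3. *$\mathbb E|\mathrm{supp}\,x^*|=O(n/\varepsilon^2)$.*

*Proof.* Call a phase *regular* if its starting weights have error at most $1$. In a regular phase, $\sum_ev_ev_e^\top\preceq I$. The veto test then has additive error at most $\theta^{-2r}2^{O(r)}\ell^3e^{-\lambda^2}\le1$.

In a regular phase, every active edge has $\|v_e\|\le\theta$, and it has $\|P_tv_e\|^2\le\lambda^{-30}$ for the threshold $b=258$. In early phases, this holds because $\|v_e\|^2\le2x_e/d\le\lambda^{-30}$. In late phases, Lemma 4.4 bounds the true score by $2\theta^2$, and we use the lower bounds on $q$.

**Part 1.** An edge that is not vetoed has $\|(M_{t-1}/300)^rv_e\|^2\le4$. So Lemma 3.3 applies with
$$b=600,\qquad \eta=4^{1-r},\qquad p=\lceil\ell^2\rceil .$$
Thus, w.o.p., a regular phase ends with $\|M_T\|\le626$. It then increases the error by at most $2\theta\|M_T\|\le1300\theta$. Over all phases, these bounds sum to at most
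$$O(1/\lambda)+\frac{1300}{2500}\cdot\frac{\pi^2}6\,\varepsilon\le\varepsilon .$$
By induction, w.o.p. every phase is regular and $\mathrm{err}(x^*)\le\varepsilon$. Irregular phases therefore contribute only $e^{-\Omega(\ell^2)}$ to the expectations below.

**Part 2.** Apply Lemma 3.3 again, now with
$$b=258,\qquad \eta=\lambda^{-30},\qquad p=\lceil\lambda^{10}\rceil .$$
This is allowed because $\gamma^2\ge\lambda^{-4}/\widetilde O(1)$. Let $P$ project onto the eigenvalues of $M_{t-1}$ of absolute value above $300$. Then $\mathbb E\,\mathrm{tr}P\le2Tn4^{-\lambda^{10}}$.

A vetoed edge satisfies
$$2\le\|(M_{t-1}/300)^rv_e\|^2\le1+\theta^{-2r}\|Pv_e\|^2 .$$
So a round has at most $\theta^{-2r}\,\mathrm{tr}P=e^{O(\lambda\log\lambda)}\,\mathrm{tr}P$ vetoes. Summing over the $\lambda^{O(1)}$ rounds proves the claim.

**Part 3.** The early weights of the two processes differ only at vetoed edges. By Lemma 4.3 and Part 2, the ideal process enters the late phases with $O(\lambda^{30}n)$ surviving edges and $O(n)$ ineligible edges, in expectation.

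In a regular late phase, a paused edge is ineligible, is vetoed, or has true score above $\theta^2$. By Lemma 3.2, each round pauses $O(n/\theta^2)$ edges in expectation. Lemma 3.1 now gives
$$\mathbb E|\mathrm{supp}\,x^*|\le(3/4)^{120\ln\lambda}\,O(\lambda^{30}n)+\sum_{j\ge1}(3/4)^{j-1}\,O(nj^4/\varepsilon^2)=O(n/\varepsilon^2).\qquad∎$$

Let $\mathcal B=\{e:x_e\ne x_e^*\}$. Both processes have $\lambda^5\widetilde O(1)$ rounds, and each round looks to $\mathcal N'$-distance $O(\lambda)$. So there is a radius $R=\lambda^6\widetilde O(1)$ with two properties:

- The event $e\in\mathcal B$ depends only on the coins within $\mathcal N'$-distance $R$ of $e$.
- This event requires a veto within that distance.

An $\mathcal N'$-ball of radius $5R$ has size $e^{\lambda^8\widetilde O(1)}$. The law of $\mathcal B$ is invariant under left translation, so $\Pr[e\in\mathcal B]\le\mathbb E|\mathcal B|/n$. Lemma 4.5 therefore gives
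$$\mathbb E|\mathcal B|\le ne^{-\lambda^9},\qquad \Pr[e\in\mathcal B]\le e^{-\lambda^9},\qquad \mathbb E|\mathrm{supp}\,x|=O(n/\varepsilon^2). \tag{7}$$

## 5 Finding and Repairing the Failures

Write $D(x)=\widehat\Pi\,\mathrm{diag}(x-1)\,\widehat\Pi$. For weights in $[0,\ell^3]$, its norm is within $3\ell^{-7}\le\varepsilon$ of $\mathrm{err}(x)$. In particular, $\|D(x^*)\|\le2\varepsilon$ w.o.p.

### 5.1 Reduction to Sparse Vectors

**Lemma 5.1.** *There is a polylog $k$ such that, w.o.p., the following holds simultaneously for all $Z\subseteq\mathcal E$. If $|z^\top D(x)z|\le5\varepsilon\|z\|^2$ for every $k$-sparse $z$ that vanishes on $Z$, then $|z^\top D(x)z|\le15\varepsilon\|z\|^2$ for every $z$ that vanishes on $Z$.*

*Proof.* Distances in this proof are measured in $\mathcal N'$. Put $s=\lceil\ell^2\rceil$. A *region* is a union of at most $s$ balls of radius $2R+1$. There are $e^{O(\ell^3)}$ regions.

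**Clusters are small.** Join two elements of $\mathcal B$ if they are within distance two, and call the resulting components *clusters*. For a cluster $K$, let $K^+$ be the set of edges within distance one of it. The sets $K^+$ are disjoint, and $D(x)-D(x^*)$ is supported on the blocks $K^+\times K^+$.

In a cluster, choose a maximal set of points with pairwise distances above $2R$. This set is connected by steps of length at most $5R$. If it has at least $s$ points, then it has a subset of exactly $s$ points connected in the same way.

The number of possible such subsets is at most $nd\cdot e^{s\lambda^8\widetilde O(1)}$. By independence and (7), each lies in $\mathcal B$ with probability at most $e^{-s\lambda^9}$. So w.o.p. every $K^+$ lies in a region.

**Flat vectors have small error.** Let $\alpha>0$. For a region $U$, define
$$X_U=\max\big\{z'^\top D(x)z:\ z,z'\in\mathbb R^U,\ \|z\|_2\le1,\ \|z'\|_2\le1,\ \|z\|_\infty\le\alpha\big\}.$$
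By (7), with probability at least $3/4$ no element of $\mathcal B$ is within distance one of $U$. In that case, $D(x)$ and $D(x^*)$ agree on $U\times U$. Hence the event $\mathcal A=\{X_U\le2\varepsilon\}$ has probability at least $1/2$.

Talagrand's inequality [Tal95] states that, for a product measure,
$$\Pr[\mathcal A]\cdot\Pr[d_T(\omega,\mathcal A)\ge u]\le e^{-u^2/4},\qquad d_T(\omega,\mathcal A)=\sup_{t\ge0,\ \|t\|_2=1}\ \min_{\omega'\in\mathcal A}\sum_{f:\,\omega_f\ne\omega'_f}t_f .$$

Suppose $X_U(\omega)\ge3\varepsilon$, with maximizers $z,z'$. Put $c_e=(\widehat\Pi z)_e(\widehat\Pi z')_e$. Then
$$z'^\top D(x)z=\sum_ec_e(x_e-1),\qquad \|c\|_2\le\|\widehat\Pi z\|_\infty\|\widehat\Pi z'\|_2\le4\sqrt\Delta\,\alpha .$$
Define $t_f=\ell^3\sum_{e:\,f\in I_e(\omega)}|c_e|$. Lemma 4.2 gives $\|t\|_2\le4\ell^3Q\sqrt\Delta\,\alpha$. It also shows that every $\omega'\in\mathcal A$ satisfies $\sum_{f:\,\omega_f\ne\omega'_f}t_f\ge\varepsilon$.

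Choose $\alpha=\varepsilon/(4\ell^5Q\sqrt\Delta)$. Then $d_T(\omega,\mathcal A)\ge\ell^2$, so $\Pr[X_U\ge3\varepsilon]\le2e^{-\ell^4/4}$. By a union bound, w.o.p. $X_U<3\varepsilon$ for every region.

**Combining the bounds.** Let $k=\lceil\alpha^{-2}\rceil$. Take a unit vector $z$ supported on $K^+\setminus Z$. Write $z=z_1+z_2$, where $z_1$ keeps the entries of absolute value above $\alpha$. Then $z_1$ is $k$-sparse, and
$$|z^\top D(x)z|\le|z_1^\top D(x)z_1|+|(z+z_1)^\top D(x)z_2|\le5\varepsilon+6\varepsilon .$$
So, away from $Z$, each block of $D(x)-D(x^*)$ has norm at most $13\varepsilon$. The blocks are disjoint, and adding back $D(x^*)$ gives $15\varepsilon$. ∎

### 5.2 Detection by Effective Resistances

**Lemma 5.2.** *Using additional coins, we can define a set $Z\subseteq\mathcal E$ such that:*

1. *membership in $Z$ is decidable in worst-case polylog time;*
2. *$\mathbb E|Z|\le n\Delta^{-1/\varepsilon}$;*
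3. *w.o.p., $|z^\top D(x)z|\le5\varepsilon\|z\|^2$ for every $k$-sparse $z$ that vanishes on $Z$.*

*Proof.* Let $\eta=1/(k\ell^{10})$. Let $N=2^m$ be the least power of two above $10\Delta^{1/\varepsilon}/\eta$. Thus $N$ is polylog and $m=O_\varepsilon(\lambda)$.

Make each vertex of $G$ a *root* independently with probability $1/N$. Let $\overline\Pi$ project onto $\{B\phi:\phi\text{ vanishes on the roots}\}$, and let $\bar u_e$ be its columns. Let $X$ be the operator $\overline\Pi\,\mathrm{diag}(x)\,\overline\Pi$ on the image of $\overline\Pi$.

**The filter.** For $1\le j\le2m$, put $\zeta_j=1+j/(2m)$, and define
$$\Lambda(t)=\prod_{j=1}^{2m}\frac{(1+\zeta_j)(t-1)}{2\varepsilon(1+\zeta_jt)} .$$
For $t\ge0$, each factor is increasing and has the sign of $t-1$. Evaluating the factors at the relevant endpoints gives, for $t\ge0$:

- $0\le\Lambda(t)\le(2/\varepsilon)^{2m}$;
- $\Lambda(t)\le2^{-m}$ if $|t-1|\le\varepsilon$;
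- $\Lambda(t)\ge1$ if $|t-1|\ge4\varepsilon$.

The poles are simple, so $\Lambda(t)=c_0+\sum_jc_j/(1+\zeta_jt)$. Moreover,
$$\prod_{i\ne j}|1-\zeta_i/\zeta_j|\ge\frac{(j-1)!\,(2m-j)!}{(4m)^{2m-1}}\ge2^{-O(m)} .$$
Hence every $|c_j|$ is at most $(1/\varepsilon)^{O(m)}$, which is polylog.

Define
$$\mathrm{defect}(e)=\|u_e-\bar u_e\|^2+\bar u_e^\top\Lambda(X)\bar u_e .$$
We will estimate every defect to within $\eta$, w.o.p. Let $Z$ consist of the edges whose estimate exceeds $2\eta$.

**Part 1.** We have $\|u_e-\bar u_e\|^2=\Pi_{ee}-\|\bar u_e\|^2$, and we store the $d$ values of $\Pi_{ee}$ to precision $\eta/2$. So it suffices to estimate $\bar u_e^\top(I+\zeta X)^{-1}\bar u_e$ to inverse polylog precision, for $\zeta\in\{0,\zeta_1,\dots,\zeta_{2m}\}$.

Give each edge $f$ the conductance $w_f(1+\zeta x_f)$, and ground the roots. There is a root w.o.p. Let $W$ be the inverse of the grounded Laplacian, extended by zero on the roots. If $e$ has endpoints $a$ and $b$, then
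$$\bar u_e^\top(I+\zeta X)^{-1}\bar u_e=\max_\phi\Big(2(B\phi)_e-\sum_f(1+\zeta x_f)(B\phi)_f^2\Big)=w_e(W_{aa}+W_{bb}-2W_{ab}),$$
where $\phi$ ranges over the functions that vanish on the roots.

Run the random walk of this network from $a$ until it hits a root. If $a$ is not a root, the walk traverses $e$ out of $a$ an expected $w_e(1+\zeta x_e)W_{aa}$ times. After each traversal, it never returns to $a$ with probability $1-W_{ab}/W_{aa}$. Thus
$$\Pr[\text{the last departure from }a\text{ uses }e]=w_e(1+\zeta x_e)(W_{aa}-W_{ab}).$$
Both sides vanish if $a$ is a root. The desired quantity is the sum of this probability and its analogue for $b$, divided by $1+\zeta x_e$. Polylog many independent walks estimate it with failure probability $e^{-\ell^3}$.

A walk may take many steps, so we simulate only its arrivals at new vertices. The state consists of the current vertex and a bit recording whether the latest departure from $a$ used $e$. To find the law of the state on leaving the visited set, we solve a linear system whose dimension is at most twice the size of that set. The conductances are available by Lemma 4.2, and we sample from this law with $\ell^4$ bits of precision.

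The roots are independent of $x$, so each newly visited vertex is a root with probability $1/N$. We abort a walk after $N\ell^3$ vertices, which happens with probability at most $e^{-\ell^3}$. The running time is then polylog in the worst case. A union bound shows that all estimates are accurate w.o.p.

**Part 2.** The sum $\sum_e\|u_e-\bar u_e\|^2=\mathrm{tr}(\Pi-\overline\Pi)$ is at most the number of roots.

When $\mathrm{err}(x^*)\le\varepsilon$, the operator $X$ differs by rank at most $|\mathcal B|$ from an operator with spectrum in $[1-\varepsilon,1+\varepsilon]$. It then has at most $2|\mathcal B|$ eigenvalues outside that interval. Since $\sum_e\bar u_e^\top\Lambda(X)\bar u_e=\mathrm{tr}\,\Lambda(X)$, (7) gives
$$\mathbb E\sum_e\mathrm{defect}(e)\le\frac nN+n2^{-m}+(2/\varepsilon)^{2m}\cdot3ne^{-\lambda^9}\le\frac{3n}N .$$
When the estimates are accurate, every edge of $Z$ has defect at least $\eta$. Hence $\mathbb E|Z|\le3n/(N\eta)+o(1)\le n\Delta^{-1/\varepsilon}$.

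**Part 3.** When the estimates are accurate, every edge outside $Z$ has defect at most $3\eta$. Let $z$ be a $k$-sparse unit vector that vanishes on $Z$, and put $\bar z=\overline\Pi z$. Since $\|z\|_1\le\sqrt k$, the triangle inequality gives
$$\|\Pi z-\bar z\|^2\le3k\eta=3\ell^{-10},\qquad \bar z^\top\Lambda(X)\bar z\le3\ell^{-10}.$$
On $[0,\ell^3]$, we have $|t-1|\le4\varepsilon+\ell^3\Lambda(t)$. Therefore $|\bar z^\top\mathrm{diag}(x-1)\bar z|\le4\varepsilon+3\ell^{-7}$. Replacing $\bar z$ by $\widehat\Pi z$ changes this form by $O(\ell^{-2})$. ∎

### 5.3 Repair

Define
$$\chi_e=\min\big\{1,\ \varepsilon\cdot\max\{0,\ \mathrm{dist}_{\mathcal N}(e,Z)-1\}\big\},\qquad \widetilde x_e=1+\chi_e^2(x_e-1).$$
These weights lie in $[0,\ell^3]$. We can compute $\widetilde x_e$ in polylog time by testing the at most $\Delta^{1/\varepsilon}$ edges within distance $1/\varepsilon$ of $e$. By (7) and Lemma 5.2,
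$$\mathbb E|\mathrm{supp}\,\widetilde x|\le\mathbb E|\mathrm{supp}\,x|+\Delta^{1/\varepsilon}\,\mathbb E|Z|=O(n/\varepsilon^2). \tag{8}$$

The next lemma is a commutator estimate, of the kind used for slowly varying cutoffs in spectral theory.

**Lemma 5.3.** *With overwhelming probability, $\mathrm{err}(\widetilde x)\le29\varepsilon$.*

*Proof.* By Lemmas 5.1 and 5.2, w.o.p. every $z$ that vanishes on $Z$ satisfies $|z^\top D(x)z|\le15\varepsilon\|z\|^2$. Put $\|a\|_x^2=\sum_e(1+x_e)a_e^2$. For such $z$,
$$\|\widehat\Pi z\|_x^2=z^\top D(x)z+2\|\widehat\Pi z\|^2\le4\|z\|^2. \tag{9}$$

Now let $z$ be any unit vector. Let $z_j$ be its restriction to the layer at distance $j$ from $Z$, and let $\chi^{(j)}$ be the value of $\chi$ on that layer. Viewing $\chi$ as a diagonal matrix,
$$\chi\widehat\Pi z=\widehat\Pi\chi z+a,\qquad a=\sum_{j\ge1}(\chi-\chi^{(j)})\widehat\Pi z_j .$$
Layer $0$ contributes nothing to $a$, because $\chi$ vanishes on layers $0$ and $1$. Edges at infinite distance from $Z$ also contribute nothing.

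The $j$th term is supported on layers $j\pm1$, and it is bounded entrywise by $\varepsilon|\widehat\Pi z_j|$. Each edge meets at most two terms, so (9) gives $\|a\|_x^2\le8\varepsilon^2$.

Since $\chi z$ vanishes on $Z$ and $|x_e-1|\le1+x_e$,
$$|z^\top D(\widetilde x)z|=\big|(\chi\widehat\Pi z)^\top\mathrm{diag}(x-1)(\chi\widehat\Pi z)\big|\le15\varepsilon+2\|\widehat\Pi\chi z\|_x\|a\|_x+\|a\|_x^2\le28\varepsilon .$$
Passing from $\widehat\Pi$ to $\Pi$ costs at most another $\varepsilon$. ∎

### 5.4 Compressing the Coins

*Proof of Theorem 1.3.* Each $\widetilde x_e$ is computed by a decision tree of polylog depth $Q'$ in independent fair bits. These bits are indexed by strings of polylog length.

Let $p=\lceil\ell\rceil$. Lemma 5.3 gives
$$\mathbb E\,\mathrm{tr}\big(\Pi\,\mathrm{diag}(\widetilde x-1)\,\Pi\big)^{2p}\le n(29\varepsilon)^{2p}+n\ell^{6p}e^{-\Omega(\ell^2)}\le2n(29\varepsilon)^{2p}.$$
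This trace is a polynomial of degree $2p$ in $\widetilde x$. It is therefore a linear combination of decision trees of depth at most $2pQ'$. So its expectation is unchanged if the bits are only $2pQ'$-wise independent, and the same is true of (8).

Generate such bits by evaluating a random polynomial of degree less than $2pQ'$ over a large enough binary field, and keeping one bit of each value. Both the seed length and the evaluation time are polylog. By Markov's inequality, with probability at least $1/2$ the seed gives
$$\mathrm{err}(\widetilde x)\le58\varepsilon,\qquad |\mathrm{supp}\,\widetilde x|=O(n/\varepsilon^2).$$

The description consists of such a seed, the generators from Lemma 2.2 with their inverses and weights, $d$ rows of $\widehat\Pi$, and the numerical parameters. To list the neighbors of $g$, we evaluate $\widetilde x$ on the $2d$ edges $(g,i)$ and $(gs_i^{-1},i)$, and merge parallel edges.

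Every part of the description can be sampled in time $\mathrm{poly}(n)$. Within the same time, we can write out the resulting graph, check it against $H$, and retry if necessary. Including the loss in Lemma 2.2, the total error is $O(\varepsilon)$. Rescaling $\varepsilon$ by an absolute constant completes the proof. ∎

Corollary 1.4 follows by hard-wiring the description for $G=\mathbb F_2^k$ into a circuit.

**Remark 5.4.** Several questions remain. Our sparsifier has average degree $O(1/\varepsilon^2)$, but for large groups we bound its maximum degree only by $O(\varepsilon^{-2}\log^2|G|)$. Can the maximum degree be made constant? The threshold $n_0(\varepsilon)$ in our proof is enormous, and the exponent $c(\varepsilon)$ grows as $\varepsilon\to0$. Can the cost be made $\mathrm{poly}(\log|G|,1/\varepsilon)$?
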